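# Sharp Constants for Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lovász and Winkler sorted the mixing measures of a finite irreducible Markov chain into groups whose members agree up to constant factors. We find the best possible form of several of their comparisons, and construct the extremal chains. The mixing time lies between the maximum and the sum of the warm mixing times of the chain and its reverse, and up to scaling every triple allowed by these bounds can be approached. The mixing time is also at most $1+\ln 2$ times the sum of the two set access times. For reversible chains, it is at most twice the forget time, and the relaxation time is at most $2+\sqrt5$ times the warm set access time. None of these constants can be lowered. Without reversibility, the mixing time can exceed the sum of the forget and reset times; we find the largest excess asymptotically when one of the two is much smaller than the other.

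## 1 Introduction and preliminaries

The time a Markov chain needs to reach equilibrium can be measured by stopping rules, by hitting times of sets, or by eigenvalues. Aldous [1] showed that many such measures have the same order of magnitude for reversible chains. The theory was extended to general chains in [3, 9], and Lovász and Winkler [10] arranged the measures in five groups. Peres and Sousi [13] and Oliveira [12] later added hitting times of large sets, and Hermon [7] characterized the relaxation time of a reversible chain by hitting times from a stationary start.

These results leave the constants undetermined. For the mixing time $\mathcal H$, forget time $\mathcal F$, reset time $\mathcal I$ and set access time $\mathcal S$, the bounds of [10] are $\mathcal H\le 2(\mathcal S+\mathcal I)$ and $\mathcal S\le\mathcal F\le 8\mathcal S$. For reversible chains they give $\mathcal H\le4\mathcal F$ and $\mathcal H\le18\mathcal S$. Hermon's theorem is stated with an unspecified absolute constant. The closest exact results we know are those of Griffiths, Kang, Oliveira and Patel [6], which compare set hitting times with one another.

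We show that the right constants for reversible chains are $2$ in place of $4$, and $2+2\ln2$ in place of $18$. The largest possible ratio of the relaxation time to the warm set access time is, as a supremum, $2+\sqrt5$. The first two constants come from inequalities valid for all chains. The third comes from a comparison theorem, in which one sequence of birth-and-death chains is extremal for all observables simultaneously.

The exact bounds also separate members of the same group. The reset time and the warm mixing time are equivalent in the sense of [10]. Nevertheless, the warm mixing times of a chain and its reverse always add up to at least $\mathcal H$, while the two reset times need not.

As we recall it, the factor $2$ was conjectured in the survey [8] and verified for random walks on trees by Beveridge [4]; we have not rechecked these two attributions. Our reduction to level sets follows the method of Maz'ya [11] and Talenti [14], and our Hardy inequality is proved by the classical ground state substitution. The examples build on the winning streak of [10] and on the chains of [6], in which sets of measure $\alpha$ take time proportional to $1/\alpha$ to hit.

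### 1.1 Preliminaries

All chains are irreducible, with a finite state space $V$, $|V|\ge2$, and stationary distribution $\pi$. To leave the unit of time free, we describe a chain by jump rates $\lambda_{ij}$ and put
$$\Delta f(i)=\sum_j\lambda_{ij}\,(f(i)-f(j)).$$
A transition matrix $M$ corresponds to $\Delta=I-M$. Conversely, $I-\Delta/K$ is a transition matrix for large $K$, and passing to it multiplies all the times considered below by $K$. Our inequalities are homogeneous, so they hold, and are equally sharp, in discrete time.

The *flux* from $i$ to $j$ is $c_{ij}=\pi_i\lambda_{ij}$. We often specify a chain by giving $\pi$ and fluxes that balance at every state. The reverse chain has fluxes $c_{ji}$, and its parameters carry a left arrow.

Write $\mathsf Ef=\sum_i\pi_if(i)$ and $\langle f,g\rangle=\mathsf E(fg)$. Then $\overleftarrow\Delta$ is the adjoint of $\Delta$, and
$$\langle f,\Delta f\rangle=\tfrac12\sum_{i,j}c_{ij}(f(i)-f(j))^2\ge0. \tag{1}$$
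Directly from the definition,
$$\text{if } f\ge g \text{ everywhere and } f(i)=g(i), \text{ then } \Delta f(i)\le\Delta g(i). \tag{2}$$
For $\mathsf Ef=0$, we denote by $\Delta^{-1}f$ the solution of $\Delta u=f$ with $\mathsf Eu=0$.

Let $\mathcal H(i,A)$ be the mean hitting time of a nonempty set $A$ from $i$. The function $h=\mathcal H(\cdot,A)$ has $\Delta h=1$ off $A$ and $\Delta h\le0$ on $A$. If a proper subset $B$ can be entered only at the state $i$, then the ergodic theorem gives
$$\mathcal H(i,V\setminus B)=\frac{\pi(B)}{\text{total flux out of }B}. \tag{3}$$

## 2 Mixing measures

### 2.1 Definitions

The *access time* $\mathcal H(\sigma,\tau)$ is the least mean length of a stopping rule that leads from the distribution $\sigma$ to the distribution $\tau$. We use the following measures from [10], writing $\mathcal W$ for what is called $\tilde{\mathcal H}$ there.

| Measure | Definition |
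|---|---|
| mixing time | $\mathcal H=\max_i\mathcal H(i,\pi)$ |
| warm mixing time | $\mathcal W=\max_{\sigma\le2\pi}\mathcal H(\sigma,\pi)$ |
| reset time | $\mathcal I=\sum_i\pi_i\mathcal H(i,\pi)$ |
| forget time | $\mathcal F=\min_\tau\max_i\mathcal H(i,\tau)$ |
| set access time from $i$ | $\mathcal S(i)=\max_A\pi(A)\mathcal H(i,A)$ |
| set access time | $\mathcal S=\max_i\mathcal S(i)$ |
| warm set access time | $\tilde{\mathcal S}=\max_A\pi(A)\mathcal H(\pi,A)$ |
| warm discrepancy | $\tilde{\mathcal Z}=\max_{\sigma\le2\pi}\sum_j\pi_j\lvert\mathcal H(\sigma,j)-\mathcal H(\pi,j)\rvert$ |

We also put $\mathcal T=\max\{\mathcal H(i,A): i\in V,\ \pi(A)\ge1/2\}$, so that $\mathcal T\le2\mathcal S$. For a reversible chain, the *relaxation time* $\mathcal L$ is the reciprocal of the smallest nonzero eigenvalue of $\Delta$. It satisfies $\tilde{\mathcal S}\le\mathcal L$ ([2]; [10, Lemma 5.18]).

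Define
$$G(i,j)=\mathcal H(i,j)-\mathcal H(\pi,j),\qquad G(\sigma,j)=\sum_i\sigma_iG(i,j).$$
We take three identities from [10, Theorem 2.1, Corollary 4.12(a), Theorem 3.8(c)], the last of which was proved in [9]:
$$\mathcal H(\sigma,\pi)=\max_jG(\sigma,j),\qquad \overleftarrow G(i,j)=G(j,i),\qquad \mathcal F=\overleftarrow{\mathcal I}. \tag{4}$$
It follows that every row and column of $G$ has mean zero, and that
$$\mathcal H=\overleftarrow{\mathcal H}=\max_{i,j}G(i,j),\qquad \mathcal F=\sum_j\pi_j\max_iG(i,j). \tag{5}$$
Since $\Delta f$ always has mean zero, we also have
$$\Delta G(\cdot,b)=1-\mathbf 1_b/\pi_b,\qquad \overleftarrow\Delta G(a,\cdot)=1-\mathbf 1_a/\pi_a. \tag{6}$$

### 2.2 Examples

**Example 2.1 (Weighted Path)** A birth-and-death chain on $0,\dots,m$ is given by $\pi$ and *resistances* $r_1,\dots,r_m$, where the flux between $k-1$ and $k$ is $1/r_k$ in each direction. Put $p_k=\pi\{0,\dots,k-1\}$. By (3),
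$$\mathcal H(k-1,k)=p_kr_k,\qquad \mathcal H(k,k-1)=(1-p_k)r_k.$$
Since $\mathcal H(0,m)-\mathcal H(i,m)=\mathcal H(0,i)$, we get
$$G(0,m)=\sum_i\pi_i\mathcal H(0,i)=\sum_kp_k(1-p_k)r_k. \tag{7}$$

**Example 2.2 (Two and Three States)** Take $\pi=(1-c,c)$ with $c\le1/2$, and $r_1=1/(c(1-c))$. Then $\mathcal H=\mathcal F=\mathcal L=1$, $\tilde{\mathcal S}=1-c$ and $\tilde{\mathcal Z}=2c$. If $c=1/2$, then $\mathcal T=2$.

Next take $\pi=(\delta,1-2\delta,\delta)$ and $r_1=r_2=1/\delta$. Walking to the middle state shows that $\mathcal F\le1$, while (7) gives $\mathcal H\ge2-2\delta$.

**Example 2.3 (Cube)** On $\{0,1\}^n$, replace each coordinate by a fair bit at rate $1$. Then $\mathcal L=1$ and $\mathcal H=\sum_{k\le n}1/k$ (see [5, Section 4]). By symmetry and reversibility, $\mathcal F=\mathcal I=\mathcal H$.

At time $s=\frac12\ln n+\ln\ln n$, the $\chi^2$-distance from $\pi$ is $(1+e^{-2s})^n-1=o(1)$. So the total variation distance $\eta$ is $o(1)$ too. For $\pi(A)\ge1/2$ we have
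$$\mathcal H(i,A)\le s+\mathcal H(\pi,A)+\eta\mathcal T\le s+2+\eta\mathcal T.$$
Hence $\mathcal F\ge(2-o(1))\mathcal T$.

## 3 Main results

### 3.1 The mixing group

By [10, Theorem 3.1], the mixing time has the order of the sum of a measure from the reset group and one from the forget group. With the warm mixing times as representatives, the relation can be described completely.

**Theorem 3.1** *For every chain,*
$$\max\{\mathcal W,\overleftarrow{\mathcal W}\}\le\mathcal H\le\mathcal W+\overleftarrow{\mathcal W}.$$
*Conversely, if $x,y>0$ and $\max\{x,y\}\le t\le x+y$, then $(\overleftarrow{\mathcal W},\mathcal W,\mathcal H)\to(x,y,t)$ along some sequence of chains.*

For other representatives a logarithmic term appears. Put
$$\Phi(x,y)=x+y+x\ln\frac{x+y}{x}+y\ln\frac{x+y}{y}.$$
By concavity, $\Phi(x,y)\le(1+\ln2)(x+y)$, with equality when $x=y$.

**Theorem 3.2** *(a) Every reversible chain satisfies $\mathcal H\le2\mathcal F$, and the constant $2$ is best possible.*

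*(b) Every chain satisfies $\mathcal H\le\mathcal I+\mathcal F+\mathcal F\ln(\mathcal H/\mathcal F)$, and also the same inequality with $\mathcal F$ and $\mathcal I$ interchanged.*

*(c) For all $x,y,\varepsilon>0$ there is a chain with $\mathcal F\le x$, $\mathcal I\le y$ and*
$$\mathcal H\ge\Phi(x,y)-\frac{xy}{x+y}-\varepsilon.$$

Part (a) says that $\mathcal H\le\mathcal F+\mathcal I$ for reversible chains. In general this fails, even if any fixed multiple of $\min\{\mathcal F,\mathcal I\}$ is added to the right side.

**Corollary 3.3** *Over all chains, the supremum of $\mathcal H/(\mathcal F+\mathcal I)$ lies between $3/4+\ln2=1.443\ldots$ and $1.574$. As $x/y\to0$,*
$$\sup\{\mathcal H:\ \mathcal F\le x,\ \mathcal I\le y\}=y+x\ln(y/x)+x+o(x).$$

**Theorem 3.4** *(a) In every chain, if $\mathcal S(a)\le x$ and $\overleftarrow{\mathcal S}(b)\le y$, then $G(a,b)\le\Phi(x,y)$. For each pair $x,y>0$ this bound is best possible, even among birth-and-death chains.*

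*(b) Every chain satisfies*
$$\mathcal H\le\Phi(\mathcal S,\overleftarrow{\mathcal S})\le(1+\ln2)(\mathcal S+\overleftarrow{\mathcal S}).$$
*The supremum of $\mathcal H/\mathcal S$ over reversible chains is exactly $2+2\ln2$, so the constant $1+\ln 2$ is best possible.*

### 3.2 The forget and relaxation groups

**Theorem 3.5** *Every chain satisfies $\frac12\mathcal T\le\mathcal F\le2\mathcal T$, and both constants are best possible. In particular, $\mathcal F\le4\mathcal S$.*

**Theorem 3.6** *Every reversible chain satisfies*
$$\mathcal L\le(2+\sqrt5)\,\tilde{\mathcal S}\qquad\text{and}\qquad\tilde{\mathcal Z}\le3\,\tilde{\mathcal S}.$$
*Both constants are best possible, even among birth-and-death chains with uniform stationary distribution.*

Letting $c\to0$ in Example 2.2 shows that the known bound $\tilde{\mathcal S}\le\mathcal L$ is also sharp. It further shows that $\tilde{\mathcal S}$ is not bounded by a multiple of $\tilde{\mathcal Z}$, contrary to the direction printed in [10, Theorem 3.5].

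Theorem 3.6 follows from a comparison principle. For a function $f$ with $\mathsf Ef=0$, let $f^\uparrow$ be the nondecreasing function on $[0,1]$ with the same distribution. Define the *profile* of $f$ by
$$\phi_f(p)=\int_p^1f^\uparrow(q)\,dq.$$
It is concave and piecewise linear, and it vanishes at $0$ and $1$. Moreover,
$$\int_0^1(\phi_f')^2\,dp=\mathsf Ef^2,\qquad \langle\mathbf 1_A,f\rangle\le\phi_f(1-\pi(A)). \tag{8}$$
Let $\nu$ be the following measure on $(0,1)$, which has an atom of mass $4$ at the midpoint:
$$d\nu=\frac{dp}{p^2(1-p)^2}+4\,\delta_{1/2}.$$

**Theorem 3.7** *(a) For every reversible chain and all $f,g$ of mean zero,*
$$\langle g,\Delta^{-1}f\rangle\le\tilde{\mathcal S}\int\phi_f\,\phi_g\,d\nu.$$

*(b) There are birth-and-death chains $C_n$, for even $n$, with $n$ equally likely states, $\tilde{\mathcal S}\le1$, and the following property. Let $\phi,\psi$ be continuous concave functions on $[0,1]$ that vanish at both ends. Then there are functions $f_n,g_n$ of mean zero on $C_n$ whose profiles interpolate $\phi,\psi$ linearly between the points $k/n$, and*
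$$\langle g_n,\Delta^{-1}f_n\rangle\to\int\phi\,\psi\,d\nu.$$

We do not determine the exact supremum of $\mathcal H/(\mathcal F+\mathcal I)$ or of $\mathcal F/\mathcal S$. We also do not claim that $\Phi(\mathcal S,\overleftarrow{\mathcal S})$ is the best bound on $\mathcal H$ when $\mathcal S\ne\overleftarrow{\mathcal S}$.

## 4 Tools

### 4.1 Rows and columns of $G$

An entry of $G$ can be large only if its row and its column are far apart.

**Lemma 4.1** *For all states $a,b$ and every real $c$,*
$$G(a,b)\le\mathsf E\,\big|G(\cdot,b)-G(a,\cdot)-c\big|.$$

**Proof.** Put $u=G(\cdot,b)$ and $v=G(a,\cdot)+c$. By (6), we have $\Delta u\le1$, $\overleftarrow\Delta v\le1$ and
$$\langle v,\Delta u\rangle=\mathsf Ev-v(b)=-G(a,b).$$
Let $f=(u-v)^+$ and $g=(v-u)^+$. Wherever $f>0$ we have $g=0$, and hence $\Delta g\le0$. So $\langle f,\Delta g\rangle\le0$. Since $v+f=u+g$, inequality (1) gives
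$$0\le\langle v+f,\Delta(u+g)\rangle=\langle v,\Delta u\rangle+\langle f,\Delta u\rangle+\langle\overleftarrow\Delta v,g\rangle+\langle f,\Delta g\rangle\le-G(a,b)+\mathsf Ef+\mathsf Eg.\qquad\square$$

The next inequality is from [10]. We include a short proof.

**Lemma 4.2** $\mathcal S\le\mathcal F$.

**Proof.** Fix $a$ and $A$, and let $\rho$ be the distribution of the first state in $A$ reached from $a$. For $j\in A$ we have $G(a,j)-G(\rho,j)=\mathcal H(a,A)$. Thus the nonnegative function $\max_iG(i,\cdot)-G(\rho,\cdot)$ is at least $\mathcal H(a,A)$ on $A$. By (5), its mean is $\mathcal F$. □

### 4.2 Cutting a function at a level

The part of a function below a given level will be controlled by the chain, and the part above it by the reverse chain.

**Lemma 4.3** *Suppose that $\Delta f\ge-1$ and $f(a)=0$. Then $\mathcal H(a,\{f\ge s\})\ge s$ whenever this set is nonempty. If also $\mathcal S(a)\le x\le t$, then*
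$$\mathsf E\min\{f,t\}\le x+x\ln(t/x).$$

**Proof.** Along the walk, the value of $f$ minus the elapsed time is a supermartingale. Optional stopping gives the first assertion. It follows that $\pi\{f\ge s\}\le x/s$ for $s>0$, and so $\mathsf E\min\{f,t\}\le\int_0^t\min\{1,x/s\}\,ds$. □

**Lemma 4.4** *If $B=\{f\le t\}$ is nonempty and $h=\overleftarrow{\mathcal H}(\cdot,B)$, then*
$$\mathsf E(f-t)^+\le\langle h,\Delta f\rangle.$$

**Proof.** Both $h$ and $w=(f-t)^+$ vanish on $B$. Off $B$ we have $\overleftarrow\Delta h=1$, and $\Delta w\le\Delta f$ by (2). Hence
$$\mathsf Ew=\langle\overleftarrow\Delta h,w\rangle=\langle h,\Delta w\rangle\le\langle h,\Delta f\rangle.\qquad\square$$

### 4.3 Paths and level sets

**Lemma 4.5** *For a birth-and-death chain on $0,\dots,m$, we have $\mathcal S=\max\{\mathcal S(0),\mathcal S(m)\}$.*

**Proof.** Let $i\notin A$. If $A$ lies on one side of $i$, then starting at the opposite end of the path can only increase the hitting time.

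Otherwise let $k<i<l$ be the nearest elements of $A$. Put $w=\pi\{0,\dots,k\}$, $w'=\pi\{l,\dots,m\}$ and $f=w\,\mathcal H(\cdot,k)+w'\,\mathcal H(\cdot,l)$. Strictly between $k$ and $l$ we have $\Delta f=w+w'\ge\pi(A)$. Also
$$f(i)\le w\,\mathcal H(l,k)+w'\,\mathcal H(k,l)=f(l)+f(k).$$
By optional stopping,
$$\pi(A)\mathcal H(i,A)\le f(i)-\min\{f(k),f(l)\}\le\max\{f(k),f(l)\}.$$
Finally, $f(k)=w'\mathcal H(k,l)\le\mathcal S(0)$, and likewise $f(l)\le\mathcal S(m)$. □

Now let $u$ be a nonconstant function on any reversible chain, with values $u_0<\dots<u_m$. For $1\le k\le m$ define
$$p_k=\pi\{u<u_k\},\qquad J_k=\langle\mathbf 1_{\{u\ge u_k\}},\Delta u\rangle,\qquad r_k=\frac{u_k-u_{k-1}}{J_k}. \tag{9}$$
By reversibility,
$$J_k=\sum_{i,j:\ u(j)<u_k\le u(i)}c_{ij}\,(u(i)-u(j))>0. \tag{10}$$

**Lemma 4.6** *With this notation, for every $k$,*
$$(1-p_k)\sum_{l\le k}p_l^2r_l\le\tilde{\mathcal S}\qquad\text{and}\qquad p_k\sum_{l\ge k}(1-p_l)^2r_l\le\tilde{\mathcal S}.$$

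**Proof.** Let $A=\{u\ge u_k\}$ and $v=\sum_{l\le k}p_lr_l\mathbf 1_{\{u<u_l\}}$. Then $v$ vanishes on $A$, and $\mathsf Ev=\sum_{l\le k}p_l^2r_l$.

For states with $u(j)<u(i)$, let $K$ be the set of $l\le k$ with $u(j)<u_l\le u(i)$. Since $\sum_{l\in K}r_lJ_l\le u(i)-u(j)$, the Cauchy–Schwarz inequality gives
$$(v(i)-v(j))^2=\Big(\sum_{l\in K}p_lr_l\Big)^2\le(u(i)-u(j))\sum_{l\in K}\frac{p_l^2r_l}{J_l}.$$
Multiply by $c_{ij}$ and sum. By (1) and (10), we obtain $\langle v,\Delta v\rangle\le\mathsf Ev$. With $h=\mathcal H(\cdot,A)$, it follows that
$$0\le\langle h-v,\Delta(h-v)\rangle=\mathsf Eh-2\mathsf Ev+\langle v,\Delta v\rangle\le\mathsf Eh-\mathsf Ev.$$
As $(1-p_k)\mathsf Eh\le\tilde{\mathcal S}$, this proves the first inequality. Replacing $u$ by $-u$ gives the second. □

### 4.4 The extremal measure

Consider the following conditions on a measure $\rho$ on $(0,1)$:
$$\int_{(0,p]}q^2\,d\rho(q)\le\frac1{1-p}\quad(p\ge\tfrac12),\qquad \int_{[p,1)}(1-q)^2\,d\rho(q)\le\frac1p\quad(p\le\tfrac12). \tag{11}$$
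The measure $\nu$ satisfies all of them with equality. For instance, its first integral is $p/(1-p)+1$.

**Lemma 4.7** *If $\rho$ satisfies (11), and $\phi,\psi$ are concave piecewise linear functions that vanish at $0$ and $1$, then $\int\phi\psi\,d\rho\le\int\phi\psi\,d\nu$.*

**Proof.** By Tonelli's theorem, it suffices to write $\phi\psi$ as a positive mixture of the integrands $q^2\mathbf 1_{q\le p}$ and $(1-q)^2\mathbf 1_{q\ge p}$ in (11).

Put $z=q/(1-q)$ and $\phi^\circ(z)=\phi(q)/(1-q)$. Since $\phi$ is a minimum of affine functions of $q$, the function $\phi^\circ$ is a minimum of affine functions of $z$. It is therefore concave. It is nonnegative on $[0,\infty)$ and vanishes at $0$, so both $(\phi^\circ)'$ and $\phi^\circ(z)/z$ are nonnegative and nonincreasing. The same holds for $\psi^\circ$.

Define $\omega(z^2)=\phi^\circ(z)\psi^\circ(z)$. Apart from finitely many points,
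$$2\omega'(z^2)=(\phi^\circ)'(z)\,\frac{\psi^\circ(z)}z+(\psi^\circ)'(z)\,\frac{\phi^\circ(z)}z,$$
so $\omega$ is concave. Let $A\zeta+B$ be a supporting line of $\omega$ at $\zeta=1$. With $\zeta=q^2/(1-q)^2$, set
$$(\alpha(q),\beta(q))=\begin{cases}(A,\ \omega(\zeta)-A\zeta),&q\le1/2,\\ \big((\omega(\zeta)-B)/\zeta,\ B\big),&q\ge1/2.\end{cases}$$
These functions are continuous, and $\phi\psi=q^2\alpha+(1-q)^2\beta$.

For $\zeta<1$ we have $\omega'\ge A$, so $\beta$ is nondecreasing, with $\beta(0)=0$. For $\zeta>1$, concavity gives
$$\omega(\zeta)-\zeta\omega'(\zeta)\ge\omega(1)-\omega'(\zeta)\ge B,$$
so $\alpha$ is nonincreasing. It tends to $0$ as $q\to1$, because $\omega(\zeta)/\zeta=\phi\psi/q^2$. Thus
$$\phi(q)\psi(q)=\int_{1/2}^1q^2\,\mathbf 1_{q\le p}\,(-d\alpha(p))+\int_0^{1/2}(1-q)^2\,\mathbf 1_{q\ge p}\,d\beta(p)$$
is the required mixture. □

**Lemma 4.8** *If $\phi$ is absolutely continuous, $\phi(0)=\phi(1)=0$ and $\phi'\in L^2$, then*
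$$\int\phi^2\,d\nu\le(2+\sqrt5)\int_0^1(\phi')^2\,dp.$$
*Equality holds for a nonzero concave function $\phi_0$.*

**Proof.** Let $\Lambda=2+\sqrt5$, $\gamma=(\sqrt5-1)/2$ and $\eta(p)=\gamma/p-(1-\gamma)/(1-p)$. Then $\gamma(1-\gamma)=2\gamma-1=1/\Lambda$, and so
$$\eta'+\eta^2=-\frac1{\Lambda p^2(1-p)^2},\qquad\eta(\tfrac12)=\frac2\Lambda.$$
By Cauchy–Schwarz, $\phi(p)^2=o(p)$ as $p\to0$. Integration by parts therefore gives
$$0\le\int_0^{1/2}(\phi'-\eta\phi)^2\,dp=\int_0^{1/2}(\phi')^2\,dp-\frac1\Lambda\left(\int_0^{1/2}\frac{\phi^2\,dp}{p^2(1-p)^2}+2\phi(\tfrac12)^2\right).$$
Adding the same inequality for $\phi(1-p)$ proves the bound.

Equality holds for $\phi_0(p)=p^\gamma(1-p)^{1-\gamma}$ on $[0,1/2]$, extended symmetrically. This function is concave, since it is concave and increasing on $[0,1/2]$. Its derivative is in $L^2$ because $\gamma>1/2$. □

## 5 Proofs of the main results

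### 5.1 Warm starts: proof of Theorem 3.1

The lower bound on $\mathcal H$ is immediate from (4) and (5).

For the upper bound, choose $a,b$ with $G(a,b)=\mathcal H$, and let $c$ be a median of $d=G(\cdot,b)-G(a,\cdot)$. There is a function $\xi$ with $|\xi|\le1$ and $\mathsf E\xi=0$ that equals the sign of $d-c$ wherever $d\ne c$. Then $\sigma=(1+\xi)\pi$ and $\tau=(1-\xi)\pi$ are distributions bounded by $2\pi$. Lemma 4.1 and (4) give
$$\mathcal H\le\mathsf E|d-c|=\langle\xi,d\rangle=G(\sigma,b)+\overleftarrow G(\tau,a)\le\mathcal W+\overleftarrow{\mathcal W}.$$

The converse is shown by the following chain.

**Example 5.1 (Side Road)** There is one heavy state $o$ and a rarely visited directed path $1,\dots,n$. Take $n$ so large that $s=t/n<\min\{x,y\}$, and put
$$e_k=\min\{x,(n+1-k)s\},\qquad e_k^*=\min\{y,ks\},\qquad e_o=e_o^*=0.$$
Let $\theta_k=(e_k-s)/e_{k+1}$ for $k<n$, and $\theta_k^*=(e_k^*-s)/e_{k-1}^*$ for $k>1$. These numbers lie in $(0,1]$. Let $\theta_n=\theta_1^*=0$.

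Choose $J_k>0$ with $J_k\theta_k=J_{k+1}\theta^*_{k+1}$ for $k<n$, scaled so that $s\sum_kJ_k=\delta$. Put $\pi_k=sJ_k$ and $\pi_o=1-\delta$, and use the fluxes
$$c_{k,k+1}=J_k\theta_k,\qquad c_{k,o}=J_k(1-\theta_k),\qquad c_{o,k}=J_k(1-\theta^*_k).$$
They balance, and each state $k$ has mean holding time $s$. The first-step equations give $\mathcal H(k,o)=e_k$ and $\overleftarrow{\mathcal H}(k,o)=e_k^*$.

Let $g(i,j)$ be the expected time spent at $j$ before hitting $o$, starting from $i$, divided by $\pi_j$. By [10, Lemma 4.1], $g(i,j)=\mathcal H(i,o)+\mathcal H(o,j)-\mathcal H(i,j)$. By (4), $G(o,j)=e_j^*-\mathsf Ee^*$. Hence
$$G(i,j)=e_i+e_j^*-g(i,j)-\mathsf Ee^*.$$

Let $\delta\to0$, so that $\mathsf Ee$ and $\mathsf Ee^*$ tend to $0$. For $\sigma\le2\pi$ we have $G(\sigma,j)\le2\mathsf Ee+y$. The point mass at $o$ is bounded by $2\pi$, and $G(o,n)\to y$. So $\mathcal W\to y$, and symmetrically $\overleftarrow{\mathcal W}\to x$.

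If $1\le i\le j\le n$, then $g(i,j)=\theta_i\cdots\theta_{j-1}/J_j\to\infty$. For all other pairs, $g(i,j)=0$. Therefore
$$\mathcal H\to\max\Big\{x,\ y,\ \max_{i>j}\,(e_i+e_j^*)\Big\}\le t.$$
For $j=\min\{n-1,\lfloor y/s\rfloor\}$ we have $e_j^*\ge y-s$ and $e_{j+1}\ge t-y$. So the limit is at least $t-s$. Letting $n\to\infty$ completes the proof. □

### 5.2 Forget and reset times: proof of Theorem 3.2

**(a)** For a reversible chain, $G$ is symmetric. Choose $a,b$ with $G(a,b)=\mathcal H$. Rows of $G$ have mean zero, so Lemma 4.1 and (5) give
$$\mathcal H\le\mathsf E\,|G(b,\cdot)-G(a,\cdot)|=2\,\mathsf E\max\{G(a,\cdot),G(b,\cdot)\}\le2\mathcal F.$$
The three-state chain of Example 2.2 shows that this is sharp.

**(b)** The function $\mathcal H(\cdot,\pi)$ is the maximum of the columns of $G$, so $\Delta\mathcal H(\cdot,\pi)\le1$ by (2) and (6). Thus $f=\mathcal H-\mathcal H(\cdot,\pi)$ satisfies $\Delta f\ge-1$. It also satisfies $f\le\mathcal H$, and it vanishes at some state. Since $\mathcal S\le\mathcal F\le\mathcal H$, Lemma 4.3 gives
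$$\mathcal H-\mathcal I=\mathsf Ef\le\mathcal F+\mathcal F\ln(\mathcal H/\mathcal F).$$
The other inequality is the same statement for the reverse chain.

**(c)** By time reversal we may assume $x\le y$. We join a winning streak to a reverse winning streak, and then add a delay at each end.

**Example 5.2 (Double Streak)** Put $p^*=y/(x+y)$. Take a fine partition $0=p_0<p_1<\dots<p_{m+1}=1$ with $p_n=p^*$, where $1<n<m$. The states are $0,\dots,m$, with $\pi_k=p_{k+1}-p_k$. The nonzero fluxes are
$$\begin{aligned}c_{k-1,k}&=\max\{(1-p_k)/x,\ p_k/y\}&&(1\le k\le m),\\ c_{k,0}&=\pi_k/x&&(0<k<n),\\ c_{m,k}&=\pi_k/y&&(n\le k<m),\\ c_{m,0}&=1/(x+y).\end{aligned}$$
The first term attains the maximum for $k\le n$, and the second for $k\ge n$. It follows that the fluxes balance. Reversing time and the order of the states gives a chain of the same form, with $x$ and $y$ interchanged.

Formula (3), applied to $\{n,\dots,m\}$, gives $\mathcal H(n,0)=x$. A walk from $n$ to $0$ passes every $k>n$, so $\mathcal H(k,0)\le x$ for these states. From $0<k<n$ the walk jumps to $0$ at rate $1/x$ until it reaches $n$, so $\mathcal H(k,0)=x$. Using the symmetry, we conclude that
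$$\max_k\mathcal H(k,0)\le x,\qquad\max_k\overleftarrow{\mathcal H}(k,m)\le y. \tag{12}$$

Formula (3) also gives $\mathcal H(0,k)=xp_k/(1-p_k)$ for $k\le n$, and $\mathcal H(k,k+1)=y\pi_k/p_{k+1}$ for $n\le k<m$. The walk moves upward one state at a time, so $G(0,m)=\sum_k\pi_k\mathcal H(0,k)$. As the mesh tends to zero,
$$G(0,m)\to\int_0^{p^*}\frac{xp}{1-p}\,dp+\int_{p^*}^1y\Big(1+\ln\frac p{p^*}\Big)dp=\Phi(x,y)-x-y-\frac{xy}{x+y}. \tag{13}$$

Now fix the partition and add new states $a,b_1,\dots,b_N$, where $N\ge2y/x$. From $m$, the walk jumps to each of $a$ and $b_1$ at a small rate $\delta$. It stays at $a$ for mean time $x$ and then moves to $0$. It stays at $b_k$ for mean time $y/N$ and then moves to $b_{k+1}$ or to $0$ with equal probability. From $b=b_N$ it always moves to $0$.

Thus $\mathcal H(a,0)=x$ and $\mathcal H(b_k,0)\le2y/N\le x$. Each new state has only one predecessor, and reversal preserves holding times. So $\overleftarrow{\mathcal H}(a,m)=x\le y$ and $\overleftarrow{\mathcal H}(b_k,m)=ky/N\le y$.

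As $\delta\to0$, the new states have stationary probability $O(\delta)$. The rates out of the old states converge to their former values, in both directions of time. Hence (12) holds on the enlarged state space up to $o(1)$, and $G(0,m)$ changes by $o(1)$. Using the targets $0$ and $m$, we get
$$\mathcal F\le x+o(1),\qquad\mathcal I=\overleftarrow{\mathcal F}\le y+o(1).$$

A walk from $a$ to $b$ must pass through $0$, and a reverse walk from $b$ to $0$ must pass through $m$. By (4),
$$\mathcal H\ge G(a,b)=x+G(0,b)=x+\overleftarrow G(b,0)=x+y+G(0,m).$$
Together with (13), and a rescaling of time by $1-o(1)$, this proves (c). □

**Proof of Corollary 3.3.** The lower bound on the ratio is part (c) with $x=y$. For the upper bound, add the two inequalities of part (b). By concavity of the logarithm, $z=2\mathcal H/(\mathcal F+\mathcal I)$ satisfies $z\le2+\ln z$. Hence $z<3.147$.

Next let $\mathcal F\le x$ and $\mathcal I\le y$, with $x/y\to0$. We may assume $\mathcal H\ge x$. The function $s+s\ln(\mathcal H/s)$ increases on $(0,\mathcal H]$, so
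$$\mathcal H\le y+x+x\ln(\mathcal H/x).$$
Substituting $\mathcal H\le2(x+y)$ on the right gives $\mathcal H\le(1+o(1))y$. Substituting this bound in turn gives the asserted upper estimate. The expression in part (c) has the same expansion. □

### 5.3 Set access times: proof of Theorem 3.4

Put $f=G(a,b)-G(\cdot,b)$. Then $f(a)=0$, $\mathsf Ef=G(a,b)$ and $\Delta f=\mathbf 1_b/\pi_b-1$. Choose a quantile $t$ with
$$\pi\{f\ge t\}\ge\frac x{x+y},\qquad\pi\{f\le t\}\ge\frac y{x+y}.$$
By the first part of Lemma 4.3, $t\le x+y$. By the second part,
$$\mathsf E\min\{f,t\}\le x+x\ln\frac{x+y}x.$$

Let $h=\overleftarrow{\mathcal H}(\cdot,\{f\le t\})$ and $g=h(b)-h$. Then $g(b)=0$, $\overleftarrow\Delta g\ge-1$ and $g\le h(b)\le x+y$. Apply Lemma 4.4, and then Lemma 4.3 for the reverse chain:
$$\mathsf E(f-t)^+\le h(b)-\mathsf Eh=\mathsf Eg\le y+y\ln\frac{x+y}y.$$
Adding the two bounds gives $G(a,b)\le\Phi(x,y)$. By (5), the inequality in (b) follows.

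**Example 5.3 (Two Tapers)** Fix $t$ with $\max\{x,y\}<t<x+y$. Take $n$ so large that $t-y+t/n<x$, and let $\delta>0$ be small. For $1\le k\le n$ put
$$s_k=kt/n,\qquad P_k=\max\{1-x/s_k,\ \delta^{n+1-k}\},\qquad Q_k=\max\{1-y/s_k,\ \delta^{n+1-k}\}.$$
Both $P_k$ and $Q_k$ increase strictly with $k$.

Take a path with states $a_0,\dots,a_{n-1},o,b_{n-1},\dots,b_0$, and write $a_n=b_n=o$. Prescribe
$$\pi\{a_0,\dots,a_{k-1}\}=P_k,\qquad\pi\{b_0,\dots,b_{k-1}\}=Q_k.$$
For small $\delta$ this leaves $\pi_o=(x+y)/t-1>0$. Give the edge $a_{k-1}a_k$ resistance $t/(nP_k)$, and the edge $b_{k-1}b_k$ resistance $t/(nQ_k)$. By Example 2.1, $\mathcal H(a_0,a_k)=\mathcal H(b_0,b_k)=s_k$.

We claim that $\mathcal S(a_0)\le x$ for small $\delta$. Only final segments of the path need to be considered. The segment starting at $a_k$ contributes $(1-P_k)s_k\le x$. The segment starting at $b_{l-1}$ contributes
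$$Q_l\left(t+\frac tn\sum_{k=l}^n\frac{1-Q_k}{Q_k}\right).$$
If $s_l\le y$, this tends to $t/n<x$ as $\delta\to0$. If $s_l>y$, then $1-Q_l=y/s_l$ for small $\delta$. Since $Q_l(1-Q_k)/Q_k\le1-Q_l$, the contribution is then at most
$$tQ_l+(1-Q_l)(t-s_l+t/n)\le t-y+t/n<x.$$
This proves the claim. In the same way, $\overleftarrow{\mathcal S}(b_0)=\mathcal S(b_0)\le y$.

By (7), $G(a_0,b_0)=\frac tn\sum_k(2-P_k-Q_k)$. As $\delta\to0$ and then $n\to\infty$, this tends to
$$\int_0^t\big(\min\{1,x/s\}+\min\{1,y/s\}\big)\,ds.$$
The integral tends to $\Phi(x,y)$ as $t\to x+y$, so (a) is sharp. When $x=y=1$, Lemma 4.5 gives $\mathcal S\le1$, while $\mathcal H\ge G(a_0,b_0)\to2+2\ln2$. This completes the proof of (b). □

### 5.4 The forget group: proof of Theorem 3.5

Lemma 4.2 gives $\mathcal T\le2\mathcal S\le2\mathcal F$.

For the other direction, put $\mu(j)=\max_iG(i,j)$ and $Y(i,j)=\mu(j)-G(i,j)$. By (5), every row of $Y$ has mean $\mathcal F$. Every column vanishes somewhere and satisfies $\Delta Y(\cdot,j)\ge-1$.

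Fix $t>\mathcal T$. By Lemma 4.3, $\pi\{i:Y(i,j)\ge t\}<1/2$ for every $j$. Averaging over $j$, we find a state $i$ for which $B=\{j:Y(i,j)\le t\}$ has $\pi(B)>1/2$.

By (2) and (6), $\overleftarrow\Delta\mu\le1$, and hence $\overleftarrow\Delta Y(i,\cdot)\le\mathbf 1_i/\pi_i$. Lemma 4.4, applied to the reverse chain, now gives
$$\mathcal F\le t+\mathsf E\,(Y(i,\cdot)-t)^+\le t+\mathcal H(i,B)\le t+\mathcal T.$$
Let $t$ decrease to $\mathcal T$. Examples 2.2 and 2.3 show that both constants are sharp. □

### 5.5 The relaxation group: proofs of Theorems 3.7 and 3.6

**Proof of Theorem 3.7.** For (a), we may assume $f\ne0$. Use the notation (9) for $u=\Delta^{-1}f$. By (8), $J_k\le\phi_f(p_k)$, and therefore
$$\langle g,u\rangle=\sum_kr_kJ_k\,\langle g,\mathbf 1_{\{u\ge u_k\}}\rangle\le\sum_kr_k\,\phi_f(p_k)\,\phi_g(p_k).$$
By Lemma 4.6, the measure with mass $r_k/\tilde{\mathcal S}$ at each $p_k$ satisfies (11). Lemma 4.7 now gives (a).

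For (b) we discretize $\nu$. The work lies in bounding the hitting times of all sets, including those that are not intervals.

**Example 5.4 (Golden Path)** Let $C_n$ be the path on $0,\dots,n-1$ with uniform $\pi$. With $p_k=k/n$, its resistances are $r_k=r_k^0+4\cdot\mathbf 1_{k=n/2}$, where
$$r_k^0=\frac1{n\,p_k\,p_{k+1}(1-p_k)(1-p_{k-1})}\qquad(1\le k\le n-1).$$
They are symmetric under $k\mapsto n-k$.

Let $A\ne\emptyset$ and $h=\mathcal H(\cdot,A)$. Then
$$\mathcal H(\pi,A)=\langle h,\Delta h\rangle=\sum_k\frac{(h(k)-h(k-1))^2}{r_k}. \tag{14}$$
Call a maximal interval of $V\setminus A$ a *gap*. Consider a gap of measure $\ell$, with measure $w$ to its left and $w'$ to its right, and put $c=w/(w+w')$. The edges that meet the gap are those with $w\le p_k\le1-w'$. On these edges the equation $\Delta h=1$ gives
$$h(k)-h(k-1)=(c_0-p_k)\,r_k$$
for some constant $c_0$.

If $w=0$ or $w'=0$, then $c_0=c$. Otherwise the increments sum to zero, so $c_0$ minimizes $\sum_k(c_0-p_k)^2r_k$. In either case, the gap contributes at most $\sum_k(p_k-c)^2r_k$ to (14), where the sum is over its edges.

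For an edge with $p_k>c$, we have
$$(p_k-c)^2\,r_k^0\le(1-c)^2\int_{\max\{c,\,p_{k-1}\}}^{p_k}\frac{dq}{(1-q)^2}.$$
If $p_{k-1}\ge c$, this follows from $p_k-c\le(1-c)p_k$ and $p_k\le p_{k+1}$. If $p_{k-1}<c$, the right side is $(1-c)(p_k-c)/(1-p_k)$, and we use $p_k-c\le(1-c)p_k$ together with $np_{k+1}(1-p_{k-1})\ge1$.

Since $w'=(1-c)(1-\ell)$, these terms, if there are any, add up to at most
$$(1-c)^2\Big(\frac1{w'}-\frac1{1-c}\Big)=(1-c)\,\frac\ell{1-\ell}.$$
By symmetry, the terms with $p_k<c$ add up to at most $c\,\ell/(1-\ell)$. The extra resistance on the middle edge belongs to at most one gap, and contributes at most $4(\frac12-c)^2\le1$. As $1-\ell\ge\pi(A)$ for every gap,
$$\mathcal H(\pi,A)\le1+\sum_{\text{gaps}}\frac\ell{1-\ell}\le1+\frac{1-\pi(A)}{\pi(A)}=\frac1{\pi(A)}.$$
Thus $\tilde{\mathcal S}\le1$.

Given $\phi$, put $f_n(k)=n(\phi(p_k)-\phi(p_{k+1}))$, and define $g_n$ from $\psi$ in the same way. These functions are nondecreasing, have mean zero, and have the required profiles. Summing the equation $\Delta u=f_n$ over $\{k,\dots,n-1\}$ gives $u(k)-u(k-1)=r_k\phi(p_k)$. Hence
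$$\langle g_n,\Delta^{-1}f_n\rangle=\sum_kr_k\,\phi(p_k)\,\psi(p_k).$$
The terms are nonnegative, and on compact subintervals of $(0,1)$ the weights $r_k^0$ give Riemann sums for the density of $\nu$. So the lower limit is at least $\int\phi\psi\,d\nu$. The profiles lie below $\phi$ and $\psi$, so part (a) gives the matching upper bound. □

**Proof of Theorem 3.6.** The relaxation time is the maximum of $\langle f,\Delta^{-1}f\rangle/\mathsf Ef^2$ over nonzero $f$ of mean zero. Theorem 3.7(a), Lemma 4.8 and (8) therefore give $\mathcal L\le(2+\sqrt5)\tilde{\mathcal S}$.

For sharpness, take $\phi=\psi=\phi_0$ in Theorem 3.7(b). By Jensen's inequality, $\mathsf Ef_n^2\le\int(\phi_0')^2\,dp$. So the relaxation time of $C_n$ tends to $2+\sqrt5$.

Next let $\sigma\le2\pi$, and put $f=\sigma/\pi-1$ and $u=\Delta^{-1}f$. By (6) and the symmetry of $G$, we have $u=-G(\sigma,\cdot)$, so we must bound $\mathsf E|u|$. Put $\chi(p)=\min\{p,1-p\}$. Since $|f|\le1$, we have $\phi_f\le\chi$.

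Let $A=\{u>0\}$, $q=1-\pi(A)$ and $g=2(\mathbf 1_A-\pi(A))$. Then $\mathsf E|u|=\langle g,u\rangle$ and $\phi_g(p)=2(\min\{p,q\}-pq)$. In particular, $\phi_g(p)+\phi_g(1-p)\le2\chi(p)$. Since $\nu$ and $\chi$ are symmetric about $1/2$, Theorem 3.7(a) gives
$$\mathsf E|u|\le\tilde{\mathcal S}\int\chi\,\phi_g\,d\nu\le\tilde{\mathcal S}\int\chi^2\,d\nu=3\,\tilde{\mathcal S}.$$

Finally, take $\phi=\psi=\chi$ in Theorem 3.7(b). Then $f_n=\pm1$, so $(1+f_n)\pi$ is a distribution bounded by $2\pi$. On $C_n$ we obtain
$$\tilde{\mathcal Z}\ge\mathsf E\,|\Delta^{-1}f_n|\ge\langle f_n,\Delta^{-1}f_n\rangle\to3.\qquad\square$$
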